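# On the revelation principle in decision problems with bounded memory: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the revelation principle of Basu and Chatterjee. In a finite, discounted, partially observable Markov decision problem, consider a stochastic automaton that is optimal for a given finite set of memory states. The principle says that each memory state reached with positive probability has the highest continuation value under the belief held there. We redirect entries into that state according to a rare coin toss and condition on the first heads. Multiself consistency is not used. The same argument describes the transitions by categories of beliefs, provided that posteriors are averaged over the agent's randomised action. An example shows that this proviso cannot be dropped in general.

## 1 Introduction

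This paper aims to give a simpler proof of the central structural result of Basu and Chatterjee (2018[2]). Their agent faces a finite, discounted decision problem with a hidden state of the world, and must use an automaton with a fixed number of memory states. Each memory state that she reaches carries a belief, computed from the discounted frequency of her visits to it. Their *revelation principle* says that, if the automaton is optimal, an agent holding this belief would not gain by switching to another memory state. It underlies their account of learning as movement between categories of beliefs.

Their proof has several layers. It takes from Kocer (2010[7]) the theorem that optimal automata are modified multiself consistent. It then uses an invariance equation and an auxiliary probability space to write the belief at a memory state as an average of the prior and of incoming posteriors. Finally it applies convexity, treating initial and non-initial states separately.

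All of these layers can be removed. To compare memory state $i$ with memory state $k$, toss a coin at every date, and on heads replace $i$ by $k$. The resulting rule needs no extra memory, so it cannot beat the optimum. It also agrees with the optimum until the first heads. When heads is rare, that date is spread almost evenly over the dates that matter for payoffs. The gain from the change is therefore weighted by discounted frequencies of visits to $i$, and these are the agent's beliefs at $i$. The proof consists of one identity and one limit.

We obtain the revelation principle (their Proposition 1) in its full generality: actions may affect both the state and the signal, and every component of the automaton may be random. We also obtain their characterisation by categories (their Proposition 2), with two corrections that are necessary. The complex of categories must include faces on the boundary of the simplex, and the posterior that governs a transition must be averaged over the action. The second correction changes nothing in their changing worlds model. We do not treat their separate results on randomisation and weak admissibility.

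### 1.1 Related Literature

Learning by finite automata goes back to Hellman and Cover (1970[4]). The link between ex-ante optimality and interim optimality under imperfect recall is due to Piccione and Rubinstein (1997[9]); see also Aumann, Hart and Perry (1997[1]). Wilson (2014[13]) characterises optimal automata for a fixed binary state as equilibria of a game among the agent's selves, and Chatterjee and Hu (2023[3]) study optimal automata in Wald's sequential problem. We know Kocer's extension to general Markov environments through its statement in [2].

Apart from [2], the closest result is Proposition A.1 in the online appendix of Hu (2023[5]). It establishes multiself consistency and then the revelation principle for two states of the world, working with sets of paths between memory states. Our proof needs neither the consistency theorem nor an enumeration of paths.

The technique has antecedents in reinforcement learning. Mixing a policy with a small dose of another, and coupling the two, is the device of Kakade and Langford (2002[6]) and Schulman et al. (2015[11]). Our limiting inequality concerns a directional derivative of the payoff. It could also be obtained by adapting the policy gradient theorem of Sutton et al. (2000[12]); Meuleau et al. (1999[8]) compute gradients for finite automata. We claim no novelty for these tools. The simplification comes from perturbing every entry into a memory state at once, including the initial draw, so that the revelation principle is itself the first-order condition. Conditioning on the first heads then gives this condition without a gradient formula, a Bellman equation or a matrix inverse.

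### 1.2 Outline

Section 2 sets out the model and states the revelation principle and the characterisation. Section 3 specialises to two states of the world, and Section 4 concludes. The appendix contains all proofs.

## 2 Framework

We use the model of [2]. The sets of states $\Theta$, actions $A$ and signals $X$ are finite, and dates are $t=0,1,2,\dots$. The initial state is drawn from a prior $\pi^0$. If the agent takes action $a$ in state $\theta$, she earns $u(a,\theta)$, and the next state and signal are $(\theta',x)$ with probability $P(\theta',x|\theta,a)$. The discount factor is $\delta\in(0,1)$. We write $\|u\|=\max_{a,\theta}|u(a,\theta)|$.

### 2.1 Finite state automaton and optimality

Fix a finite set $M$ of memory states. An *automaton* $\tau=\langle\sigma,d,g^0\rangle$ consists of a transition function $\sigma:M\times X\to\Delta(M)$, a decision function $d:M\to\Delta(A)$ and an initial distribution $g^0\in\Delta(M)$. Play is generated by the draws

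$$\theta_0\sim\pi^0,\quad i_0\sim g^0,\quad a_t\sim d(i_t),\quad(\theta_{t+1},x_{t+1})\sim P(\cdot|\theta_t,a_t),\quad i_{t+1}\sim\sigma(i_t,x_{t+1}),$$

each made with fresh randomness. The payoff is

$$V(\tau)=\mathbb E\sum_{t\ge0}(1-\delta)\delta^t u(a_t,\theta_t).$$

The *continuation value* $V(\theta,i)$ is the same expectation when play starts from $(\theta_0,i_0)=(\theta,i)$. An automaton is *optimal* if it maximises $V(\tau)$ among automata on $M$.

Beliefs come from the discounted frequencies

$$\hat\mu(\theta,i)=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb P(\theta_t=\theta,\ i_t=i).\tag{1}$$

Put $\hat\mu(i)=\sum_\theta\hat\mu(\theta,i)$. We call $i$ *reached* if $\hat\mu(i)>0$. Its *representative belief* is then $\hat\mu(\theta|i)=\hat\mu(\theta,i)/\hat\mu(i)$.

**Proposition 1** *(Revelation Principle) If $\tau$ is optimal and $i$ is reached, then*

$$\sum_\theta\hat\mu(\theta|i)V(\theta,i)\ \ge\ \sum_\theta\hat\mu(\theta|i)V(\theta,k)\qquad\text{for every }k\in M.$$

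The *category* of a memory state $i$ is the set of beliefs at which it is best:

$$\bar\Pi(i)=\{\pi\in\Delta(\Theta):\ \pi\cdot V(\cdot,i)\ge\pi\cdot V(\cdot,k)\text{ for all }k\in M\}.$$

For reached $i$, let

$$p(\theta',x|i)=\sum_{\theta,a}\hat\mu(\theta|i)\,d(i)(a)\,P(\theta',x|\theta,a),\qquad p(x|i)=\sum_{\theta'}p(\theta',x|i).$$

We call $(i,x)$ *reached* if $i$ is reached and $p(x|i)>0$. The posterior at such a pair is

$$\hat\pi(i,x)(\theta')=p(\theta',x|i)/p(x|i).$$

A *polytopal complex* is a family of polytopes that contains the empty set and all faces of its members, and in which any two members intersect in a face of both.

**Proposition 2** *(Characterisation) Let $\tau$ be optimal.*

1. *(Categorisation) The categories are polytopes that cover $\Delta(\Theta)$. Their faces form a polytopal complex, which contains every intersection of categories.*
2. *(Representative Beliefs) If $i$ is reached, then $\hat\mu(\cdot|i)\in\bar\Pi(i)$. In particular, $\bar\Pi(i)$ is non-empty.*
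3. *(Transitions) If $(i,x)$ is reached and $\sigma(i,x)(j)>0$, then $\hat\pi(i,x)\in\bar\Pi(j)$.*

**Remark.** This differs from Proposition 2 of [2] in two places.

First, the complex listed there consists only of the categories, their intersections and the empty set. That family need not be closed under taking faces. With one memory state and two states of the world, it omits both endpoints of the simplex.

Second, part 3 is stated there for each action $a$ with $d(i)(a)>0$, using the posterior proportional to $\sum_\theta\hat\mu(\theta|i)P(\cdot,x|\theta,a)$. Whenever that posterior is defined, it equals $\hat\pi(i,x)$ in each of the following cases:

- $d(i)$ is deterministic;
- the environment is non-interactive, meaning that $P$ does not depend on $a$;
- the signal identifies the action.

In these cases Proposition 2 gives the action-by-action statement. The last case covers automata whose transitions may depend on the action, since one can append the action to the signal. In general the action-by-action statement is false, as the next example shows.

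**Example** *(Randomised actions)*. Let $A=\{L,R,C\}$, $X=\{y,z\}$ and $M=\{1,2\}$. The initial state is known. At date 0, action $C$ costs 1 and the other actions are free. The signal is then $y$ or $z$ with equal probability, whatever the action. The date-1 state records the first action and the signal, and payoffs at date 1 are as follows.

- After $y$, playing $L$ then $R$ earns $1$, playing $R$ then $L$ earns $-1$, and every other pair earns $0$.
- After $z$, action $C$ is free and the other actions cost 1.

The world then enters an absorbing state with zero payoffs.

Consider the automaton that starts in memory state 1, mixes equally between $L$ and $R$ there, always moves to memory state 2, and plays $C$ there. The appendix shows that it is optimal, but that its posterior conditional on $L$ and $y$ lies outside $\bar\Pi(2)$.

The example also violates the action-by-action consistency condition in Definition 1 of [2], which is invoked in the proof of the revelation principle given there. The principle itself is unaffected, and our proof does not use that condition.

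## 3 Changing Worlds

Let $\Theta=\{0,1\}$, and identify a belief with the probability that it gives to state 0. Memory states with the same value vector $V(\cdot,j)$ have the same category. List the distinct value vectors that have non-empty categories as $v_1,\dots,v_n$, in increasing order of the slope $s_l=v_l(0)-v_l(1)$. The following is a version of Proposition 7 of [2].

**Proposition 3** *(Thresholds) Let $\Theta=\{0,1\}$ and let $\tau$ be optimal. There are thresholds $0=\underline\pi_1\le\dots\le\underline\pi_{n+1}=1$ such that the category of $v_l$ is $[\underline\pi_l,\underline\pi_{l+1}]$. If $j$ is reached, then $V(\cdot,j)=v_l$ for some $l$. The corresponding interval contains $\hat\mu(0|j)$, and it contains $\hat\pi(i,x)(0)$ for every reached $(i,x)$ with $\sigma(i,x)(j)>0$.*

The changing worlds model of [2] is non-interactive, so in that model $\hat\pi(i,x)$ is the usual Bayesian update of the representative belief.

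## 4 Conclusions

In finite discounted problems, the revelation principle expresses the fact that an optimal automaton cannot be improved by occasionally overwriting one memory state with another. Overwriting along a single transition gives the rule for moving between categories. Neither argument changes the decision function, and both use only small perturbations. The results therefore also hold when $(\sigma,g^0)$ is merely a local optimum for a fixed $d$.

## 5 Appendix

### 5.1 Proofs from Section 2

**Proof of Proposition 1:** Fix $k\in M$ and $\epsilon\in(0,1)$. Let $\tau_\epsilon$ be the automaton obtained from $\tau$ by moving a fraction $\epsilon$ of the probability of $i$ to $k$, in $g^0$ and in every $\sigma(j,x)$. Denote its continuation values by $V_\epsilon(\theta,j)$. We can run $\tau_\epsilon$ as follows. At each date, draw the memory state as $\tau$ would and toss an independent coin that shows heads with probability $\epsilon$. On heads, replace a drawn $i$ by $k$.

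Let $T$ be the date of the first heads, and run both automata on the same draws until then. The date $T$ is independent of the play $(\theta_t,i_t)_{t\ge0}$ of $\tau$, and $\mathbb P(T=t)=\epsilon(1-\epsilon)^t$. The automata earn the same payoffs before $T$. At $T$, the automaton $\tau$ continues from $(\theta_T,i_T)$ and $\tau_\epsilon$ continues from $(\theta_T,i_T^*)$, where $i_t^*=k$ if $i_t=i$, and $i_t^*=i_t$ otherwise. Using optimality and conditioning on $T$, we get

$$0\ \ge\ \frac{V(\tau_\epsilon)-V(\tau)}{\epsilon}\ =\ \sum_{t\ge0}(1-\epsilon)^t\delta^t\,\mathbb E\big[V_\epsilon(\theta_t,i_t^*)-V(\theta_t,i_t)\big].\tag{2}$$

Started from a common pair $(\theta,j)$, the automata again agree until the first heads, which falls on any given date with probability at most $\epsilon$. Hence $|V_\epsilon(\theta,j)-V(\theta,j)|\le2\|u\|\sum_t\epsilon\delta^t$, which tends to 0 with $\epsilon$. The $t$-th term in (2) is bounded in absolute value by $2\|u\|\delta^t$, so we may let $\epsilon\to0$ term by term:

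$$0\ \ge\ \sum_{t\ge0}\delta^t\,\mathbb E\big[V(\theta_t,i_t^*)-V(\theta_t,i_t)\big].\tag{3}$$

The bracket vanishes unless $i_t=i$. By (1), the right side therefore equals

$$\frac{\hat\mu(i)}{1-\delta}\sum_\theta\hat\mu(\theta|i)\big[V(\theta,k)-V(\theta,i)\big].$$

Since $\hat\mu(i)>0$, this proves the proposition. ■

**Proof of Proposition 2:**

1. Every belief has a best memory state, so the categories cover $\Delta(\Theta)$. For non-empty $S\subseteq M$ and any $Z\subseteq\Theta$, put

   $$F(S,Z)=\Big\{\pi\in\bigcap_{i\in S}\bar\Pi(i):\ \pi(\theta)=0\text{ for all }\theta\in Z\Big\}.$$

   Fix $i\in S$. Within the hyperplane $\sum_\theta\pi(\theta)=1$, this set is defined by the inequalities $\pi(\theta)\ge0$ and $\pi\cdot V(\cdot,i)\ge\pi\cdot V(\cdot,k)$, with equality for $\theta\in Z$ and $k\in S$.

   We use two standard facts (Schrijver (1986[10]), Chapters 7 and 8). A bounded polyhedron is a polytope, and its non-empty faces are exactly the non-empty sets obtained by turning some of its defining inequalities into equalities. Thus $F(S,Z)$ is a polytope whose faces are the sets $F(S',Z')$ with $S'\supseteq S$ and $Z'\supseteq Z$. Taking $Z'=\Theta$ gives the empty face.

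   Since $\bar\Pi(i)=F(\{i\},\emptyset)$, the sets $F(S,Z)$ are exactly the faces of the categories. This family is closed under taking faces, and $F(S,Z)\cap F(S',Z')=F(S\cup S',Z\cup Z')$ is a face of both sets. The intersections of categories are the members $F(S,\emptyset)$.

2. This restates Proposition 1.

3. Fix $k\in M$. Now let $\tau_\epsilon$ move a fraction $\epsilon$ of the probability of $j$ to $k$ in $\sigma(i,x)$ alone. Accordingly, let $i_t^*=k$ if $t\ge1$ and $(i_{t-1},x_t,i_t)=(i,x,j)$, and let $i_t^*=i_t$ otherwise. The derivation of (2) and (3) applies unchanged. For $t\ge1$,

   $$\mathbb P(i_{t-1}=i,\,x_t=x,\,i_t=j,\,\theta_t=\theta')=\sigma(i,x)(j)\sum_{\theta,a}\mathbb P(\theta_{t-1}=\theta,\,i_{t-1}=i)\,d(i)(a)\,P(\theta',x|\theta,a).$$

   By (1), inequality (3) becomes

   $$0\ \ge\ \frac{\delta}{1-\delta}\,\hat\mu(i)\,p(x|i)\,\sigma(i,x)(j)\sum_{\theta'}\hat\pi(i,x)(\theta')\big[V(\theta',k)-V(\theta',j)\big].$$

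   The factor before the sum is positive and $k$ was arbitrary, so $\hat\pi(i,x)\in\bar\Pi(j)$. ■

**Analysis of Example:** The proposed automaton earns 0. We show that no automaton on $M$ earns more. The payoff is linear in $g^0$, so after relabelling we may assume that play starts in memory state 1. Write $c_m=d(m)(C)$. The expected payoff at date 0 is $-c_1$.

After $y$, staying in memory state 1 earns 0 in expectation, because the two actions are then independent and identically distributed. Moving to memory state 2 earns at most $1-c_2$. After $z$, the expected cost is at least $1-\max(c_1,c_2)\ge1-c_1-c_2$. Therefore

$$\frac{V(\tau)}{1-\delta}\ \le\ -c_1+\frac\delta2(1-c_2)-\frac\delta2(1-c_1-c_2)\ =\ -\Big(1-\frac\delta2\Big)c_1\ \le\ 0,$$

and the proposed automaton is optimal.

That automaton occupies memory state 1 only at date 0. Its posterior conditional on $L$ and $y$ is thus the point mass on the state $(L,y)$. There we have

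$$V((L,y),1)=\frac{1-\delta}{2}>0=V((L,y),2).$$

So this posterior lies outside $\bar\Pi(2)$, although $d(1)(L)>0$ and $\sigma(1,y)(2)=1$. ■

### 5.2 Proofs from Section 3

**Proof of Proposition 3:** The slopes $s_l$ are distinct, because the lower of two distinct parallel lines is nowhere maximal. Suppose that $l<l'$, that $q$ lies in the category of $v_l$, and that $q'$ lies in the category of $v_{l'}$. Adding the two optimality inequalities gives $(s_{l'}-s_l)(q'-q)\ge0$, so $q\le q'$.

The listed categories are therefore non-empty closed intervals arranged from left to right. They cover $[0,1]$, so consecutive intervals share an endpoint. These endpoints, together with 0 and 1, are the thresholds. The remaining assertions are parts 2 and 3 of Proposition 2. ■
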